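# A staircase law for Langevin estimates of the learning coefficient of an analytic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a localized Gibbs posterior, the scaled loss has a Gamma limit whose shape is the local learning coefficient. In practice this coefficient is estimated from a Langevin run that need not have mixed. We describe the output of such a run. We treat the continuous-time diffusion for a real analytic loss, tempered so that sampling noise is negligible, confined by a localizer or by the loss, and started where the scaled loss is bounded. For run times between one and any fixed power of the inverse temperature, the scaled loss along a single trajectory asymptotically follows a Gamma law whose shape is a random nonincreasing step function of time. The steps lie in a finite set of rational numbers, none below the learning coefficient. For runs started close enough to a fixed zero of the loss, a step function law without monotonicity also holds on shorter polynomial time scales, apart from finitely many exponents. Examples show that the estimate can be correct long before mixing, and that it can stay on a wrong step for an arbitrarily large power of the inverse temperature.

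## 1 Setup and main theorem

### 1.1 Framework

Let $\Omega\subseteq\mathbb R^d$ be a connected open set containing a closed ball $W$ centered at the origin. Let $X_1,X_2,\dots$ be independent observations with law $\nu$. We take a jointly measurable loss $f(x,w)$ that is smooth in $w$, and such that $w\mapsto f(\cdot,w)$ is real analytic from $\Omega$ to $L^2(\nu)$. Put

$$K(w)=\mathbb E_\nu f(X,w),\qquad \widehat K_n(w)=\frac1n\sum_{i=1}^n f(X_i,w),\qquad R(w)=|w|^2,\qquad Z=K^{-1}(0).$$

We assume $K\ge0$, $K(0)=0$ and $K\not\equiv0$. The prior has a smooth positive density $\varphi$. The local learning coefficient at $w\in Z$ is

$$\lambda(w)=\sup\{s\ge 0: K^{-s}\text{ is integrable near }w\}.$$

Write $A=n\beta_n$ for the inverse temperature. We suppose that $A\to\infty$ and that one of the following holds.

- **(T1)** $\sqrt n\,\beta_n\to0$.
- **(T2)** $\beta_n\to0$, and $\mathbb E_\nu f(X,w)^2\le CK(w)$ on $\Omega$.

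Condition (T2) covers the usual choice $\beta_n=1/\log n$ under relatively finite variance.

The sampler starts at a point $\widehat w\in W$, possibly depending on the data, with $AK(\widehat w)=O_{\mathbb P}(1)$. Every minimizer of $\widehat K_n$ on $W$ satisfies this bound, by Lemma 2.2. The sampler is confined in one of two ways, with a localization weight $\gamma=\gamma_n$.

- **(L)** *Localized.* We have $\gamma/\log A\to\infty$, $\log\gamma/\log A\to0$ and $\gamma|\widehat w|^2=O_{\mathbb P}(1)$. Put $\lambda_*=\lambda(0)$.
- **(U)** *Unlocalized.* We have $\gamma=0$, and $K>0$ on $\partial W$. Put $\lambda_*=\min_{w\in Z\cap W}\lambda(w)$.

Let $B$ be a Brownian motion independent of the data, and define

$$H(w)=A\widehat K_n(w)+\gamma|w-\widehat w|^2-\log\varphi(w),\qquad \mathrm dw_t=-\nabla H(w_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\quad w_0=\widehat w. \tag{1}$$

We will see that, with probability tending to one, the path stays in $W$ up to any fixed power of $A$. The values of $H$ outside $W$ are therefore immaterial. A run of length $T$ produces a histogram of the scaled loss and its mean,

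$$\rho_T=\frac1T\int_0^T\delta_{A\widehat K_n(w_t)}\,\mathrm dt,\qquad \widehat\lambda_T=\frac1T\int_0^TA\widehat K_n(w_t)\,\mathrm dt. \tag{2}$$

The mean $\widehat\lambda_T$ is the continuous-time form of the estimator of Lau, Furman, Wang, Murfet and Wei [9]. They also subtract $A\widehat K_n(\widehat w)$, which is $o_{\mathbb P}(1)$ whenever $AK(\widehat w)$ is.

Let $\Gamma_\lambda$ be the Gamma law with shape $\lambda$ and rate one, with $\Gamma_0=\delta_0$. Let $d_1$ be the Wasserstein distance of order one.

### 1.2 Runs that have not mixed, and the main theorem

Watanabe [15] showed that tempered posterior averages recover the learning coefficient. Dury [4] proved the localized version: under (T1) and (L) with $\widehat w=0$, the law of $A\widehat K_n$ under the posterior proportional to $e^{-H}$ tends to $\Gamma_{\lambda_*}$. Both results concern equilibrium. Hitchcock and Hoogland [6] observe that Langevin samplers recover learning coefficients in situations where no convergence guarantee applies, and they pose the explanation as an open problem.

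The following theorem makes no assumption on mixing or on the type of singularity.

**Theorem 1.1.** *In the framework of Section 1.1 there are finite sets $\mathcal L\subset\mathbb Q\cap[0,\infty)$ and $\varnothing\ne\mathcal T\subset\mathbb Q\cap(-\infty,0)$, and an integer $N$, depending only on $K$, $W$ and the choice of (L) or (U), with the following property. Let $[\tau_-,\tau_+]\subset[-1,\infty)$ be disjoint from $\mathcal T$, and suppose $|\widehat w|^2=O_{\mathbb P}(A^{\tau_-})$. Then there are random step functions $\Lambda_n:(0,\infty)\to\mathcal L$, with at most $N$ jumps, such that*

$$\sup_{A^{\tau_-}\le T\le A^{\tau_+}}d_1\Big(\rho_T,\ \frac1T\int_0^T\Gamma_{\Lambda_n(t)}\,\mathrm dt\Big)=o_{\mathbb P}(1). \tag{3}$$

*In particular, uniformly over the same range,*

$$\widehat\lambda_T=\frac1T\int_0^T\Lambda_n(t)\,\mathrm dt+o_{\mathbb P}(1). \tag{4}$$

*If $\tau_->\max\mathcal T$, then $\Lambda_n$ can be chosen nonincreasing, with $\Lambda_n\ge\lambda_*$.*

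The choice $\tau_-=0$ is always allowed and puts no further restriction on $\widehat w$. Thus, uniformly for $1\le T\le T'\le A^{\tau_+}$,

$$\lambda_*-o_{\mathbb P}(1)\le\widehat\lambda_{T'}\le\widehat\lambda_T+o_{\mathbb P}(1).$$

Moreover, $\rho_T$ is within $O(\varepsilon)+o_{\mathbb P}(1)$ of a single Gamma law with shape in $\mathcal L$, unless one of the $N$ possible jumps falls in $[\varepsilon T,T]$.

The sets $\mathcal L$ and $\mathcal T$ are given explicitly in Section 2.1. They come from a simultaneous resolution of $K$ and $R$, as in [4]. The function $R$ enters even when $\gamma=0$, because a run of length $T$ stays within distance about $\sqrt T$ of its starting point. In this sense the run time is itself a localizer.

At equilibrium, the local learning coefficient is a minimum $\min_\alpha\lambda_\alpha$ over the charts of a resolution. The next theorem says that a long run returns the coefficient of one chart, and eventually the smallest one.

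**Theorem 1.2.** *Assume (L). Let $\lambda_\alpha$ be the coefficients of the charts of any cubical atlas at the origin, as defined in Section 2.1.*

*(a) If $\tau_->0$, the nonincreasing functions $\Lambda_n$ of Theorem 1.1 can be chosen with values in $\{\lambda_\alpha\}$. In particular, if all $\lambda_\alpha$ are equal, then $\widehat\lambda_T\to\lambda_*$ in probability for $T=A^\tau$ and every $\tau>0$.*

*(b) If $\tau_->11d$, one can take $\Lambda_n\equiv\lambda_*$.*

We do not determine the law of the jump times, and we do not study step size or minibatch errors. The constant in (b) is not optimized.

The closest dynamical work is by Larsson [8], who identifies limits of the Dirichlet forms on the strata of $Z$. He suggests that the diffusion descends through increasingly singular strata, and he computes the mean of the fast loss variable heuristically for a monomial potential. Theorem 1.1 proves such a descent for the coefficient measured along the path. It does not settle the weak convergence of the paths, which [8] leaves open. Limit dynamics are known when the zeros form a manifold with nondegenerate normal Hessian [10]. Wang and Zhu [13] treat the exponentially slow passage between singular wells through a Morse saddle.

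The proof borrows several tools. Deducing local equilibrium from an entropy bound is the strategy of Guo, Papanicolaou and Varadhan [5], and related Fisher information bounds for samplers appear in [1]. We use the forward–backward martingales of Lyons and Zheng [11] and the fluctuation identity of Seifert [12]. Our logarithmic coordinates are of the kind used for degenerating volume forms in [3]. Theorem 1.2(b) rests on the classical principle that the spectral gap is polynomial when there is no energy barrier [7].

### 1.3 Examples

In these examples the loss is deterministic, $f=K$, the prior is flat, and $\widehat w=0$. They are verified in Section 4.3.

**Example 1.3 (an initial rise).** Let $K=w_1^2+w_2^4$ on $\mathbb R^2$, under (U). For $T=A^\tau$, the histogram $\rho_T$ tends to $\Gamma_{1/2}$ if $-1<\tau<-1/2$, and to $\Gamma_{3/4}$ if $\tau>-1/2$. So monotonicity and the lower bound can both fail at short times.

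**Example 1.4 (correct without mixing).** Let $K(a,u)=(|u|^2-a^2)^2$ on $\mathbb R\times\mathbb R^{d-1}$ with $d\ge5$, under (L). Then $\widehat\lambda_T\to\lambda_*=1/2$ in probability for $T=A^\tau$ and every $\tau>0$. The Poincaré constant of the posterior on $W$ is nevertheless at least $A^{d/4-1-o(1)}$.

**Example 1.5 (a long wrong step).** Let $m\ge6$, $p\ge m+2$ and $d=1+p+m$. Under (L), take

$$K(a,u,u')=(|u|^2-a^3)^2+|u'|^2(a^2+|u'|^2),\qquad (a,u,u')\in\mathbb R\times\mathbb R^p\times\mathbb R^m.$$

For $0\le\tau_+<(m-5)/12$, we have $\rho_T\to\Gamma_{d/4}$ in probability, uniformly for $1\le T\le A^{\tau_+}$. Yet $\lambda(w)\le(m+1)/2<d/4$ at every zero $w$. Hence a step need not be the learning coefficient of any point, and a good Gamma fit does not certify the estimate.

## 2 Local geometry

### 2.1 Resolution of singularities

We apply Hironaka's theorem to $KR$, in the following form [2, Theorem 1.10]. After shrinking $\Omega$ around $W$, there is a proper analytic map $\pi:M\to\Omega$ from a $d$-dimensional analytic manifold which is an isomorphism over $\Omega\setminus Z$. The set $\pi^{-1}(Z)$ is a finite union of closed smooth hypersurfaces $E\in\mathcal E$ with normal crossings. In local coordinates in which these are hyperplanes $\{x_E=0\}$,

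$$K\circ\pi=u_1\prod_E x_E^{k_E},\qquad R\circ\pi=u_2\prod_E x_E^{r_E},\qquad|\det D\pi|=u_3\prod_E|x_E|^{b_E-1}. \tag{5}$$

The functions $u_i$ are smooth and positive. The integers $k_E\ge2$, $r_E\ge0$ and $b_E\ge1$ depend only on $E$, and $k_E,r_E$ are even.

We may assume that every $E$ meets $\pi^{-1}(W)$. Under (L) we also shrink $W$ until every $E$ meets $\pi^{-1}(0)$. This is harmless because the path will not leave the smaller ball. Integrating powers of $K$ in the coordinates (5) gives, in both regimes,

$$\lambda_*=\min_E\lambda_E,\qquad\lambda_E=b_E/k_E.$$

An *adapted cube* is a closed coordinate cube $[-1,1]^d$ in a smooth chart of $M$, in which each $E$ that meets the cube is a coordinate hyperplane. A *cubical atlas at the origin* is a finite family of adapted cubes $U_\alpha$, centered at points of $\pi^{-1}(0)$, whose interiors cover $\pi^{-1}(0)$. Such atlases exist by compactness. Put

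$$\lambda_\alpha=\min\{\lambda_E:E\cap U_\alpha\ne\varnothing\}.$$

Let $\mathcal P\subset\mathbb Q^2$ consist of the following pairs $(\lambda,\lambda')$:

1. $(\lambda_E,0)$, for each $E$;
2. $(0,b_E/r_E)$, for each $E$ with $r_E>0$;
3. the solution of $b_E=\lambda k_E+\lambda'r_E$ and $b_{E'}=\lambda k_{E'}+\lambda'r_{E'}$, whenever $(k_E,r_E)$ and $(k_{E'},r_{E'})$ are linearly independent and the solution has $\lambda\ge0$.

For $P=(\lambda,\lambda')$ put

$$\Phi_P(\tau)=\lambda+\lambda'\max(-\tau,0).$$

We let $\mathcal L$ be the set of first entries of pairs in $\mathcal P$, and $N=|\mathcal P|$. The set $\mathcal T$ consists of the numbers $-r_E/k_E$ with $r_E>0$, together with all $\tau$ at which $\Phi_P(\tau)=\Phi_{P'}(\tau)$ for two pairs with different first entries. It is a finite nonempty set of negative rationals.

### 2.2 Logarithmic vector fields

Fix finitely many analytic adapted cubes whose interiors cover $\pi^{-1}(W)$. On each, use the *logarithmic coordinates* $z$, where $z_j=\log|x_j|$ if $\{x_j=0\}$ is one of the hypersurfaces $E$, and $z_j=x_j$ otherwise. The finitely many choices of signs are treated separately. We identify $\Omega\setminus Z$ with its preimage, and we let vector fields act as derivations.

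**Lemma 2.1.** *On $W\setminus Z$ there are smooth functions $0<s_E\le1$ and smooth vector fields $\xi_E$ with the following properties. With $V=\prod_Es_E^{b_E}$,*

$$K\asymp\prod_Es_E^{k_E},\qquad R\asymp\prod_Es_E^{r_E},\qquad\mathrm dz\asymp\frac{\mathrm dw}{V}, \tag{6}$$

$$|\nabla_z w|\le C|w|,\qquad|\nabla_z\log K|+|\nabla_z\log R|+|\nabla_z\log s_E|\le C. \tag{7}$$

*Each $\xi_E$ is a bounded combination of the fields $\partial/\partial z_j$ of the cubes, and*

$$\xi_E\log K=k_E+O(s_E),\qquad\operatorname{div}\xi_E=b_E+O(s_E),\qquad\xi_E(w)=\tfrac12r_Ew+O(s_E|w|). \tag{8}$$

*Proof.* Let $(\chi_i)$ be a smooth partition of unity near $\pi^{-1}(W)$ subordinate to the cubes. Let $x_{i,E}$ be the coordinate defining $E$ in the $i$th cube, and put $x_{i,E}=1$ if that cube misses $E$. For a small constant $c>0$, define

$$s_E^2=c\sum_i\chi_ix_{i,E}^2,\qquad\xi_E=\sum_i\chi_i\,x_{i,E}\frac{\partial}{\partial x_{i,E}},$$

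where the second sum omits the cubes that miss $E$. In each cube, $s_E$ is $|x_{i,E}|$ times a smooth positive function. Hence (5) gives (6) and the second part of (7).

Since $|\pi|^2=R\circ\pi$, each component of $\pi$ is divisible by $\prod x_E^{r_E/2}$. Thus $\pi=\theta\prod x_E^{r_E/2}$, where $\theta$ is analytic and nowhere zero. This gives the first part of (7), and also

$$x_E\,\partial\pi/\partial x_E=\tfrac12r_E\pi+O(|x_E||\pi|).$$

By (5), the field $\chi_ix_E\,\partial/\partial x_E$ sends $\log K$ to $\chi_ik_E+O(|x_E|)$. Its divergence with respect to $\mathrm dw$ is $\chi_ib_E+O(|x_E|)$. Summing over $i$ gives (8), because $s_E$ is bounded below on the omitted cubes. □

In particular $|\xi_E|\le Cs_E$, since $|w|\le Cs_E$ when $r_E>0$. Put

$$q=AK,\qquad y_E=\frac{\log(1/s_E)}{\log A}\ge0.$$

We regard $y,k,r,b$ as vectors in $\mathbb R^{\mathcal E}$. For fixed $L$, (6) gives

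$$q\asymp A^{1-k\cdot y},\qquad R\asymp A^{-r\cdot y},\qquad V=A^{-b\cdot y},\qquad\int_{W\cap\{K\ge A^{-L}\}}\frac{\mathrm dw}V\le C(\log A)^d. \tag{9}$$

Fix a smooth cutoff $\psi:[0,\infty)\to[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $\xi_0=\sum_E\psi(s_E/\varepsilon_0)\xi_E$, with $\varepsilon_0>0$ small. If $w$ is close enough to the origin, some $E$ with $r_E\ge2$ has $s_E\le\varepsilon_0$. So (8) gives, near the origin and off $Z$,

$$\xi_0K\ge K,\qquad\xi_0R\ge R,\qquad|\xi_0|\le C|w|,\qquad|\operatorname{div}\xi_0|\le C. \tag{10}$$

### 2.3 Sampling noise

**Lemma 2.2.** *Put $\Delta=A(\widehat K_n-K)$. There are $\varepsilon_n=o_{\mathbb P}(1)$ such that, on $W$,*

$$|\Delta|+|\nabla_z\Delta|\le\varepsilon_n(1+q),\qquad|\nabla\Delta|\le\varepsilon_n\sqrt A. \tag{11}$$

*Proof.* At each $w$, the pointwise derivatives of $f(X,\cdot)$ agree almost surely with the $L^2(\nu)$-valued derivatives. Hence each local Sobolev norm of $\widehat K_n-K$ has second moment $O(1/n)$. By Sobolev embedding, each local $C^j$ norm of $\Delta$ is $O_{\mathbb P}(A/\sqrt n)=O_{\mathbb P}(\sqrt{\beta_nA})$. This proves the second bound, and the first under (T1).

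Under (T2) we use the divisibility underlying Watanabe's standard form [14]. In a cube,

$$\|f(\cdot,\pi(x))\|_{L^2(\nu)}\le C\prod_E|x_E|^{k_E/2}.$$

So the $L^2(\nu)$-valued $x_E$-derivatives of order less than $k_E/2$ vanish on $\{x_E=0\}$. By continuity and a countable dense set of points, the same holds almost surely for $\Delta\circ\pi$. Taylor's formula gives $\Delta\circ\pi=u_n\prod x_E^{k_E/2}$, with $\|u_n\|_{C^1}=O_{\mathbb P}(\sqrt{\beta_nA})$. Therefore $|\Delta|+|\nabla_z\Delta|\le O_{\mathbb P}(\sqrt{\beta_n})\sqrt q$. □

## 3 Reduction to stationary estimates

Fix $[\tau_-,\tau_+]$ as in Theorem 1.1, and put $Q=AK+\gamma R$. From now on we fix the data, subject to (11) with a deterministic $\varepsilon_n\to0$ and to

$$Q(\widehat w)\le C,\qquad|\widehat w|^2\le CA^{\tau_-}.$$

These conditions hold with probability arbitrarily close to one, and our estimates are uniform over the data that satisfy them. They imply

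$$\tfrac12Q-C\le H\le2Q+C\ \text{ on }W,\qquad\min_{\partial W}Q/\log A\to\infty. \tag{12}$$

Extend $H$ smoothly to $\mathbb R^d$, so that $H\ge-C$ everywhere and $H=|w|^2$ outside a fixed ball. The diffusion is reversible with respect to $\mathrm d\mu=e^{-H}\mathrm dw$, and $\mu(\mathbb R^d)\le C$. We do not normalize $\mu$.

### 3.1 The initial law

**Lemma 3.1.** *Let $B_*$ be the ball of radius $A^{-1/2}$ about $\widehat w$. With probability tending to one, the path stays in $B_*$ until time $A^{-2}$. Its law at that time is within $o(1)$, in total variation, of a law supported in $B_*$ with $\mu$-density at most $CA^d$. Moreover $Q\le C$ on $B_*$.*

*Proof.* Since $K$ is smooth and nonnegative near $W$, we have $|\nabla K|\le C\sqrt K$ on $W$. Hence $Q\le C$ and $|\nabla H|\le C\sqrt A$ on $B_*$, and $B_*\subset W$ for large $n$.

Switch off the drift outside $B_*$. By Girsanov's theorem, the resulting path law on $[0,A^{-2}]$ has relative entropy $O(A\cdot A^{-2})$ with respect to the law of $\widehat w+\sqrt2B$. By Pinsker's inequality the two laws are $o(1)$ apart in total variation. The Brownian path stays in $B_*$ with probability tending to one, and its endpoint has Lebesgue density at most $CA^d$. Condition that endpoint to lie in $B_*$, where $e^{-H}\ge c$. □

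We will see that $q=O(\log A)$ along the path. Deleting an initial interval of length $A^{-2}$ therefore changes $\rho_T$ by $o(1)$, uniformly for $T\ge 1/A$. So we may assume that $w_0\in B_*$ has $\mu$-density $p_0\le CA^d$. The density $p_t$ of $w_t$ then satisfies $p_t\le CA^d$ for all $t$.

### 3.2 Time averages and confinement

For a vector field $\zeta$, put $\mathcal D\zeta=\operatorname{div}\zeta-\zeta\cdot\nabla H$. We write $\circ\,\mathrm dw$ for Stratonovich integration.

**Lemma 3.2.** *Let $\zeta$ be smooth, and either compactly supported or constant. For $t_0\ge0$ and $T>0$, with probability at least $1-A^{-1}$,*

$$\sup_{t\le T}\left(\Big|\int_{t_0}^{t_0+t}\mathcal D\zeta(w_s)\,\mathrm ds\Big|+\Big|\int_{t_0}^{t_0+t}\zeta(w_s)\circ\mathrm dw_s\Big|\right)\le C\|\zeta\|_\infty\sqrt{T\log A}. \tag{13}$$

*The constant does not depend on $\zeta,t_0,T$. If $\phi$ is smooth and constant outside a compact set, then*

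$$\mathbb P\Big(\sup_{t\le T}|\phi(w_t)-\phi(w_0)|\ge1\Big)\le C\|p_0\|_\infty T\int|\nabla\phi|^2\,\mathrm d\mu. \tag{14}$$

*Proof.* Since $p_{t_0}\le CA^d$, we may take $t_0=0$. Let $\mathbb P_\mu$ be the stationary path measure, so that $\mathbb P\le\|p_0\|_\infty\mathbb P_\mu$. With $M_t=\sqrt2\int_0^t\zeta(w_s)\cdot\mathrm dB_s$,

$$\int_0^t\zeta\circ\mathrm dw=M_t+\int_0^t\mathcal D\zeta\,\mathrm ds.$$

Time reversal on $[0,T]$ preserves $\mathbb P_\mu$ and changes the sign of the Stratonovich integral. If $\widetilde M$ is the corresponding martingale of the reversed path, then

$$-\int_0^t\zeta\circ\mathrm dw=\widetilde M_T-\widetilde M_{T-t}+\int_0^t\mathcal D\zeta\,\mathrm ds.$$

Adding and subtracting shows that both integrals are bounded by $\sup|M|+\sup|\widetilde M|$. Each martingale has quadratic variation at most $2T\|\zeta\|_\infty^2$. The exponential martingale inequality gives (13), once $C$ is large enough to absorb the factor $\|p_0\|_\infty$. For (14), take $\zeta=\nabla\phi$ and use Doob's $L^2$ inequality. □

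For a large constant $L$, put

$$\Theta=[A^{\tau_-}/\log A,\ A^{\tau_+}],\qquad D=\{w\in W:Q\le L\log A\}.$$

Each of the following events has probability $1-O(A^{-1})$:

$$w_t\in D\quad\text{for all }t\le A^{\tau_+}; \tag{15}$$

$$\sup_{t\le T}|w_t|^2\le CT\log A,\quad\text{for a given }T\ge\min\Theta; \tag{16}$$

$$w_t\notin W\cap\{K<A^{-L}\},\quad\text{for a given }t. \tag{17}$$

For (15), apply (14) to the function equal to $1-\psi(2Q/(L\log A))$ on $W$ and to one elsewhere. By (12) it is smooth, and its gradient is $O(A)$ and supported where $e^{-H}\le CA^{-L/4}$. For (16), apply (13) to constant fields and use $|w_0|^2\le CA^{\tau_-}$. For (17), note that $K^{-s}$ is integrable on $W$ for some $s>0$, so the excluded set has probability $O(A^{d-sL})$.

### 3.3 Decrease of the free energy

On $W\setminus Z$ define

$$F=H-\log V=H+(b\cdot y)\log A.$$

Thus $\mathrm d\mu=e^{-F}\mathrm dw/V$, and $F$ is the potential of $\mu$ in logarithmic coordinates. Let $I_t=\int|\nabla\log p_t|^2p_t\,\mathrm d\mu$. The entropy $\int p_t\log p_t\,\mathrm d\mu$ has derivative $-I_t$. It starts below $C\log A$ and stays above $-C$, so

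$$\int_0^\infty I_t\,\mathrm dt\le C\log A. \tag{18}$$

Call $t$ *$\varepsilon$-regular* if $tI_t\le A^\varepsilon$. By (18), the other times have $\mathrm dt/t$-measure $O(A^{-\varepsilon}\log A)$.

**Proposition 3.3.** *For every $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. With probability tending to one, the inequalities*

$$F(w_{t'})\le F(w_t)+\eta\log A,\qquad|w_{t'}-w_t|^2\le C(t'-t)\log A \tag{19}$$

*hold for all $t<t'$ in $\Theta$ outside a set of $\mathrm dt\,\mathrm dt'/(tt')$-measure at most $A^{-\varepsilon/2}$.*

*Proof.* Put $\varepsilon=\eta/(6d)$. Fix $t<t'$ in $\Theta$, with $t$ an $\varepsilon$-regular time. Let $\sigma_t=p_te^{-F}$, which is the density of $w_t$ on $W$ with respect to $\mathrm dw/V$. Then

$$e^{F(w_{t'})-F(w_t)}=\frac{p_{t'}(w_{t'})}{p_t(w_t)}\cdot\frac1{\sigma_{t'}(w_{t'})}\cdot\sigma_t(w_t).$$

We show that each factor exceeds $A^{\eta/3}$ with probability $O(A^{-\varepsilon})$.

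For the first factor, the Markov property and invariance of $\mu$ give

$$\mathbb E\,\frac{p_{t'}(w_{t'})}{p_t(w_t)}=\int p_{t'}\,\mathrm d\mu=1,$$

and Markov's inequality applies.

For the second, (9) shows that $w_{t'}$ lies in $W\cap\{K\ge A^{-L},\ \sigma_{t'}<A^{-\eta/3}\}$ with probability $O(A^{-\eta/3}(\log A)^d)$. Combine this with (15) and (17).

For the third, define on $W$, and extend by zero,

$$\chi=\psi\Big(\frac Q{L\log A}\Big)\,\psi\Big(\frac{A^{-L}}K\Big)\,\psi\Big(\frac R{tA^\varepsilon}\Big).$$

By (15)–(17), $\chi(w_t)=1$ with probability $1-O(A^{-1})$. Choose a smooth bump function $\chi'$ supported in each cube of Section 2.2, so that the sets $\{\chi'=1\}$ cover $\pi^{-1}(W)$. Regard $G=\chi'\chi\sigma_t$ as a compactly supported function of $z\in\mathbb R^d$.

By (7), the $z$-gradients of $\chi$, $\chi'$ and $\log V$ are bounded. By (7) and (11), $|\nabla_zH|\le C(1+q+\gamma)\le A^\varepsilon$ on the support of $\chi$. Hence $\int G\,\mathrm dz\le C$, and

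$$\int|\nabla_zG|\,\mathrm dz\le C\int_{\operatorname{supp}\chi}\big(A^\varepsilon+|w||\nabla\log p_t|\big)p_t\,\mathrm d\mu\le C\big(A^\varepsilon+\sqrt{tA^\varepsilon I_t}\big)\le CA^\varepsilon.$$

The Sobolev inequality gives $\|G\|_{d/(d-1)}\le CA^\varepsilon$, with the supremum norm when $d=1$. The set $\{G>A^{\eta/3}\}$ has measure $O(A^{-\eta/3})$, so Hölder's inequality yields

$$\int_{\{G>A^{\eta/3}\}}G\,\mathrm dz\le CA^{\varepsilon-\eta/(3d)}=CA^{-\varepsilon}.$$

Summing over the cubes bounds the third factor.

The second inequality in (19) fails with probability $O(A^{-1})$, by (13) for constant fields. Since $\Theta$ has $\mathrm dt/t$-measure $O(\log A)$, the exceptional pairs have expected measure $O(A^{-\varepsilon}(\log A)^2)$, including those for which $t$ is not regular. Markov's inequality finishes the proof. □

## 4 Limits along a trajectory

### 4.1 Local equilibrium

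For $v\in\mathbb R^{\mathcal E}$ put $\xi_v=\sum_Ev_E\xi_E$. Fix a countable family of functions $g\in C_c^\infty(\mathbb R^{\mathcal E})$. We choose it so that, for every rational open box, it contains a uniformly dense set of the nonnegative test functions supported in that box. Consider the fields

$$\zeta_{g,h,v}=\psi\Big(\frac Q{L\log A}\Big)g(y)h(q)\,\xi_v,\qquad\zeta_0=\psi\Big(\frac Q{L\log A}\Big)\psi\Big(\frac{A^{-L}}K\Big)\xi_0. \tag{20}$$

Here $v\in\mathbb Q^{\mathcal E}$, and either $h(q)=q$ or $h(q)=e^{-sq}$ with $s>0$ rational. These fields vanish near $Z$ and near $\partial W$, so they extend smoothly by zero. Enumerate them independently of $n$, starting with $\zeta_0$.

Let $\mathcal G_n$ be the event on which (15) holds, the path spends no time in $Z$, and for every $T\in\Theta$:

- the bound (16) holds;
- the fraction of $[0,T]$ spent in $\{K<A^{-L}\}$ is at most $A^{-1/2}$;
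- each of the first $\lfloor\log A\rfloor$ fields satisfies

$$\Big|\frac1T\int_0^T\mathcal D\zeta(w_t)\,\mathrm dt\Big|\le C\|\zeta\|_\infty\sqrt{\frac{\log A}T}. \tag{21}$$

Apply (13), (16), and Markov's inequality with (17), at the $O(\log A)$ dyadic values of $T$. A union bound gives $\mathbb P(\mathcal G_n)\to1$.

**Proposition 4.1.** *Take paths in $\mathcal G_n$ and times $T=T_n\in\Theta$ with $\log T/\log A\to\tau$. Let $\varrho_n$ be the law of $(y(w_t),q(w_t))$ when $t$ is uniform on $[0,T]$. Then $(\varrho_n)$ is tight and $\int q^2\,\mathrm d\varrho_n=O(1)$.*

*For every limit point $\varrho$ and almost every $y$, there is $P=(\lambda,\lambda')\in\mathcal P$ such that*

$$b\cdot y=\Phi_P(\tau),\qquad\varrho(\mathrm dq\mid y)=\Gamma_\lambda(\mathrm dq). \tag{22}$$

*If $\tau>\max\mathcal T$, then $\lambda=\lambda_E$ for some $E$.*

*Proof.* Note that $\tau\in[\tau_-,\tau_+]$, so $\tau\notin\mathcal T$. By (9) and the definition of $\mathcal G_n$, the $y$-marginals are tight, and their limit points are supported in

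$$Y=\{y\ge0:\ k\cdot y\ge1,\ r\cdot y\ge-\tau\}.$$

*Fast directions.* For $y\in Y$ put $J=\{E:y_E>0\}$. Call $v$ *fast at $y$* if it is supported in $J$ and either $r\cdot v=0$ or $r\cdot y>-\tau$. In that case (8) and (9) give a neighborhood $O$ of $y$ and $c>0$ such that, whenever $y(w)\in O$,

$$s_E\le A^{-c}\quad(E\in\operatorname{supp}v),\qquad|\xi_v|\le CA^{\tau/2-c}.$$

If $g$ is supported in $O$, the right side of (21) therefore tends to zero for $\zeta_{g,h,v}$.

On the same set $|\xi_v|\le CA^{-c}$. Since $\gamma\le A^{o(1)}$, the localizer and the prior contribute $o(1)$ to $\xi_vH$. Also $\xi_v\,g(y)=O(1/\log A)$ by (7). Using (8) and (11), we obtain on $D$

$$\mathcal D\zeta_{g,h,v}=g(y)\big[(b\cdot v)h+(k\cdot v)\,q\,(h'-h)\big]+o(1)(1+q)(|h|+|h'|).$$

Consequently

$$\int g(y)\big[(b\cdot v)h+(k\cdot v)\,q\,(h'-h)\big]\,\mathrm d\varrho_n=o(1)\int(1+q^2)\,\mathrm d\varrho_n. \tag{23}$$

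*Second moments.* Every point of the compact set $Y_1=Y\cap\{k\cdot y=1\}$ has a rational fast direction with $k\cdot v=1$. This is clear if $r\cdot y>-\tau$. If $r\cdot y=-\tau$, it can fail only when the restriction $k_J$ is a multiple of $r_J$. Then $\tau=-r_E/k_E$ with $r_E>0$ for $E\in J$, which contradicts $\tau\notin\mathcal T$.

Choose finitely many such directions, with corresponding functions $g\ge0$ whose sum is at least one near $Y_1$. By (9), (15) and (16), every point of the path with $t\le T$ and $q\ge1$ has $y$ in this neighborhood once $n$ is large. Summing (23) with $h(q)=q$ gives

$$\int q^2\,\mathrm d\varrho_n\le C+C\int q\,\mathrm d\varrho_n+o(1)\int q^2\,\mathrm d\varrho_n.$$

Thus the second moments are bounded, and $(\varrho_n)$ is tight.

*The conditional law.* Let $\varrho$ be a limit point, and let $\ell_y(s)$ be the Laplace transform of $\varrho(\mathrm dq\mid y)$. Pass to the limit in (23) with $h(q)=e^{-sq}$. By the choice of the family of functions $g$, for almost every $y$ and every rational $v$ that is fast at $y$,

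$$(b\cdot v)\,\ell_y(s)+(k\cdot v)(1+s)\,\ell_y'(s)=0\qquad(s>0). \tag{24}$$

The fast directions form a rational subspace, so (24) holds for all of them. If $k\cdot v=0$, it says that $b\cdot v=0$. If $k\cdot v=1$, it says that $\ell_y(s)=(1+s)^{-b\cdot v}$. Then $b\cdot v\ge0$ and the conditional law is $\Gamma_{b\cdot v}$. In addition, (9) shows that $q=0$ almost surely on $\{k\cdot y>1\}$.

There are three cases.

1. Suppose $r\cdot y>-\tau$ or $r_J=0$, which always holds when $\tau\ge0$. Every vector supported in $J$ is fast. So $\lambda_E$ has a common value $\lambda>0$ on $J$, and the conditional law is $\Gamma_\lambda$. It follows that $k\cdot y=1$ and $b\cdot y=\lambda$. Take $P=(\lambda,0)$.

2. Suppose $r\cdot y=-\tau>0$, and $k_J,r_J$ are linearly independent. Then $b_J$ annihilates their common kernel, so $b_J=\lambda k_J+\lambda'r_J$. The conditional law is $\Gamma_\lambda$, and $P=(\lambda,\lambda')\in\mathcal P$. Either $\lambda=0$ or $k\cdot y=1$. In both cases $b\cdot y=\lambda-\tau\lambda'$.

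3. Suppose $r\cdot y=-\tau>0$, and $k_J$ is a multiple of $r_J$. Since $\tau\notin\mathcal T$, we have $k\cdot y>1$, so the conditional law is $\Gamma_0$. Moreover $b_J$ annihilates the kernel of $r_J$, so $b_J=\lambda'r_J$. Take $P=(0,\lambda')$.

This proves (22). Finally, let $\tau>\max\mathcal T$ and $r\cdot y=-\tau>0$. If all $E\in J$ had $r_E>0$, then $r_E>-\tau k_E$ on $J$, and hence $r\cdot y>-\tau$. So some $E\in J$ has $r_E=0$. Its coordinate direction is fast, which gives $\lambda=\lambda_E$. □

We also need to know that the localizer contributes little to the free energy.

**Lemma 4.2.** *Assume (L). Take paths in $\mathcal G_n$ and $T\in\Theta$ with $\gamma T\to\infty$. For every $\varepsilon>0$, the fraction of $[0,T]$ on which $Q(w_t)>\varepsilon\log A$ tends to zero.*

*Proof.* The term $q$ is controlled by Proposition 4.1. The support of $\zeta_0$ shrinks to the origin, and $\|\zeta_0\|_\infty\le C\sqrt{\log A/\gamma}$. On this support, (10) and (11) give

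$$\xi_0H\ge\gamma R-C\gamma|\widehat w||w|-C\ge\tfrac12\gamma R-C.$$

Hence $\mathcal D\zeta_0\le C-\frac12\psi(A^{-L}/K)\gamma R$ on $D$. By (21), the time average of $\psi(A^{-L}/K)\gamma R$ is at most $C+C\log A/\sqrt{\gamma T}=o(\log A)$. The cutoff equals one outside a vanishing fraction of times, so Markov's inequality applies. □

### 4.2 The staircase

Proposition 4.1 gives mixtures of Gamma laws. Proposition 3.3 will force their components to appear one after another. The next lemma turns approximate monotonicity on bounded intervals into monotonicity on an interval of any length.

**Lemma 4.3.** *Let $\iota_n$ be measurable maps from intervals $S_n$ of length at least one to $\{1,\dots,N\}$, and fix $\delta\in(0,1]$. Suppose that, uniformly over unit intervals $S\subseteq S_n$,*

$$\big|\{(u,u')\in S^2:\ u<u'\le u+\delta,\ \iota_n(u)<\iota_n(u')\}\big|\longrightarrow0. \tag{25}$$

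*Then there are nonincreasing step functions $\widetilde\iota_n$, with values among those of $\iota_n$, such that $|S\cap\{\iota_n\ne\widetilde\iota_n\}|\to0$ uniformly over the same intervals.*

*Proof.* Let $e_n>0$ tend to zero and bound the measures in (25). Divide $S_n$ into equal cells of length $a\in[e_n^{1/3},2e_n^{1/3}]$. On each cell let $\widetilde\iota_n$ be the lower median of $\iota_n$. For large $n$ we have $2a\le\delta$.

If the median increased between adjacent cells, the pairs in (25) would have measure at least $a^2/4>e_n$. So $\widetilde\iota_n$ is nonincreasing.

All but $2N$ cells have two neighbors with the same median $j$. In such a cell, each point with $\iota_n>j$ forms a pair counted in (25) with half of the previous cell. Each point with $\iota_n<j$ does so with half of the next cell. These points therefore have measure at most $4e_n/a$. The total error in a unit interval is $O(Na+e_n/a^2)=o(1)$. □

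*Proof of Theorem 1.1.* If $\tau_->\max\mathcal T$, discard from $\mathcal P$ the pairs whose first entry is not one of the $\lambda_E$. By the definition of $\mathcal T$, we can list the remaining pairs so that the functions $\Phi_P$ are in weakly increasing order throughout $[\tau_-,\tau_+]$.

Group consecutive pairs with the same first entry into blocks. Number the blocks in increasing order, and let $\lambda^{(i)}$ be the first entry in block $i$. Choose $\eta\in(0,1)$ so that functions from different blocks differ by more than $5\eta$ on $[\tau_-,\tau_+]$. If $\tau_->\max\mathcal T$, the order of the blocks agrees with their order at $\tau=0$. In that case $\lambda_*=\lambda^{(1)}<\lambda^{(2)}<\cdots$.

Let $\tau(t)$ be the point of $[\tau_-,\tau_+]$ closest to $\log t/\log A$. Let $\iota(t)$ be the block containing the value $\Phi_P(\tau(t))$ closest to $b\cdot y(w_t)$, with ties broken by a fixed rule. Uniformly over paths in $\mathcal G_n$ and $T\in\Theta$,

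$$\frac1T\Big|\Big\{t\le T:\min_P|b\cdot y(w_t)-\Phi_P(\tau(t))|>\eta\Big\}\Big|\to0,\qquad d_1\Big(\rho_T,\frac1T\int_0^T\Gamma_{\lambda^{(\iota(t))}}\,\mathrm dt\Big)\to0. \tag{26}$$

Indeed, any sequence of paths and times has a subsequence along which Proposition 4.1 applies and $\varrho_n$ converges. For fixed $\delta>0$, we have $\tau(t)\to\tau$ uniformly on $[\delta T,T]$. Hence (22) gives the first limit, and it identifies the limiting law of $q$ with the limiting mixture. Bounded second moments give convergence in $d_1$, and (11) allows us to replace $q$ by $A\widehat K_n$.

Intersect $\mathcal G_n$ with the event of Proposition 3.3 for this $\eta$. Take any sequence of paths in these events and of windows $[T/e,T]\subseteq\Theta$. Along a subsequence, either $\gamma T\to\infty$ or $\gamma T$ is bounded. We claim that, for some $\delta\in(0,1]$,

$$H(w_t)-H(w_{t'})\le\eta\log A \tag{27}$$

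for all pairs $t<t'\le e^\delta t$ in the window, outside a set of vanishing $\mathrm dt\,\mathrm dt'/(tt')$-measure.

The terms $A\widehat K_n$ and $\log\varphi$ are negligible, by the second moment bound. If $\gamma T\to\infty$, Lemma 4.2 handles the localizer, with $\delta=1$. If $\gamma T$ is bounded, (16) and the second inequality of (19) give

$$\gamma\big||w_t-\widehat w|^2-|w_{t'}-\widehat w|^2\big|\le C\gamma T\sqrt\delta\,\log A,$$

and we take $\delta$ small. This proves the claim.

Combining (27) with the first inequality of (19), we find

$$b\cdot y(w_{t'})\le b\cdot y(w_t)+2\eta$$

outside a vanishing set of such pairs. By (26), we may also assume that both values lie within $\eta$ of their blocks. The blocks are more than $5\eta$ apart, and $\tau(t')-\tau(t)\to0$. Hence $\iota(t')\le\iota(t)$.

Apply Lemma 4.3 on this one window, in the variable $u=\log t$. It shows that $\iota$ is close in measure to a nonincreasing function there. Thus (25) holds on the window with $\delta=1$. The sequence of paths and windows was arbitrary, so (25) holds with $\delta=1$ uniformly over all windows.

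Now apply Lemma 4.3 on all of $\log\Theta$. Put $\Lambda_n(t)=\lambda^{(\widetilde\iota_n(\log t))}$ on $\Theta$, and extend it by constants on both sides. It has at most $N$ jumps. For $T\in[A^{\tau_-},A^{\tau_+}]$, decompose $[0,T]$ into the windows $[e^{-j-1}T,e^{-j}T]$ contained in $\Theta$ and an initial piece of relative length $O(1/\log A)$. This shows that $\Lambda_n(t)=\lambda^{(\iota(t))}$ outside a uniformly vanishing fraction of $[0,T]$. Together with (26), this proves (3) and (4).

If $\tau_->\max\mathcal T$, the ordering of the $\lambda^{(i)}$ makes $\Lambda_n$ nonincreasing and at least $\lambda_*$. Finally, to obtain one measurable choice for all data sets, take a near-minimizer of (3) among the step functions with the stated properties and rational jump times. □

### 4.3 Identifying the steps

*Proof of Theorem 1.2.* (a) The set $D$ shrinks to the origin, so it is eventually covered by the sets $\pi(U_\alpha)$. On $D\cap\pi(U_\alpha)$ we have $y_E=o(1)$ for each $E$ that misses $U_\alpha$. Therefore

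$$b\cdot y\ge\lambda_\alpha\,k\cdot y-o(1)\ge\lambda_\alpha-o(1). \tag{28}$$

We claim that, for small $\varepsilon>0$ and every $\varepsilon$-regular $t\in\Theta$,

$$\mathbb P\big(w_t\in\pi(U_\alpha),\ Q(w_t)\le\varepsilon\log A,\ b\cdot y(w_t)>\lambda_\alpha+\eta\big)\le CA^{-\varepsilon}(\log A)^d. \tag{29}$$

Work in one orthant of $U_\alpha$, now with $z_j=\log|x_j|$ for all $j$. Tile $(-\infty,0]^d$ by closed unit boxes. By the volume of a box we mean the Lebesgue measure of its image under $\pi$. By (5), the functions $K$ and $R$ and the volume density are comparable to exponentials of linear functions of $z$.

The region where some $z_j<-(d+1)\log A$ has probability $O(A^{-1})$. Only $O((\log A)^d)$ boxes remain. It therefore suffices to rule out a remaining box $B_0$ that meets the set in (29) and has probability at least $A^{-\varepsilon}$. Such a box has volume $v_0\le CA^{-\lambda_\alpha-\eta}$.

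Choose $E$ meeting $U_\alpha$ with $\lambda_E=\lambda_\alpha$. Let $B_1$ be a box containing the point with $|x_E|=A^{-1/k_E}$ and all other $|x_j|=1/\gamma$. It has volume $v_1=A^{-\lambda_\alpha+o(1)}$. Since the center of $U_\alpha$ lies over the origin, $Q\le C$ on $B_1$.

The boxes meeting a segment from $B_0$ to $B_1$ contain a chain of $O(\log A)$ boxes in which consecutive members share a face. Each has volume at least $cv_0$, and $Q\le C\varepsilon\log A$ on each. Put $G=\sqrt{p_t}$, so that $\int|\nabla G|^2\mathrm d\mu=I_t/4$. Across a shared face, the norms $\|G\|_{L^2(\mathrm dz)}$ differ by at most the norm of $\nabla_zG$ on the two boxes. Since $|\nabla_zw|\le C$, summing along the chain gives

$$\big(\|G\|_{L^2(B_0,\mathrm dz)}-\|G\|_{L^2(B_1,\mathrm dz)}\big)^2\le\frac{C(\log A)A^{C\varepsilon}I_t}{v_0}\le\frac{A^{C'\varepsilon-\tau_-}}{v_0},$$

with $C'$ independent of $\varepsilon$. On the other hand,

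$$\|G\|^2_{L^2(B_0,\mathrm dz)}\ge\frac{cA^{-\varepsilon}}{v_0},\qquad\|G\|^2_{L^2(B_1,\mathrm dz)}\le\frac C{v_1}\le\frac{A^{-\eta+o(1)}}{v_0}.$$

Because $\tau_->0$, these bounds are incompatible for small $\varepsilon$. This proves (29).

Integrate (29) against $\mathrm dt/t$ and use (18). With probability tending to one, the event in (29) occurs only on a set of times in $\Theta$ of vanishing $\mathrm dt/t$-measure. By (28) and Lemma 4.2, we conclude that $\lambda^{(\iota(t))}\in\{\lambda_\alpha\}$ outside a uniformly vanishing fraction of each window. Redefine $\iota$ on that fraction before the last use of Lemma 4.3. This proves (a).

(b) Put $S=\{w\in W:Q\le4d\log A\}$. This compact set shrinks to the origin. The only critical point of $Q$ near the origin is the origin itself. Off $Z$ this follows from (10), and on $Z$ we have $\nabla Q=2\gamma w$. Each component of $S$ contains a local minimum of $Q$, so $S$ is connected.

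Cover $S$ by the $O(A^d)$ lattice cubes of side $1/A$ that meet it, and triple each cube. On the enlarged cubes $cA^{-8d}\le e^{-H}\le C$, by (12) and $|\nabla Q|\le CA$. Chaining the Poincaré inequalities of overlapping cubes gives

$$\inf_{a\in\mathbb R}\int_S(G-a)^2\,\mathrm d\mu\le CA^{10d}\int|\nabla G|^2\,\mathrm d\mu \tag{30}$$

for smooth $G$. By (18), some $t\le A^{11d}$ has $I_t\le CA^{-11d}\log A$. Moreover $\mathbb P(w_t\in S)\to1$, by (15) and the bound $\mu(W\setminus S)\le CA^{-2d}$. Applying (30) to $G=\sqrt{p_t}$ shows that the law of $w_t$ is within $o(1)$ of $\mu(\cdot\mid S)$ in total variation.

At every later time, the law is therefore within $o(1)$ of one with $\mu$-density at most $1/\mu(S)$. The box $B_1$ above, for a cube with $\lambda_\alpha=\lambda_*$, gives $\mu(S)\ge A^{-\lambda_*-o(1)}$. By (9),

$$\mu\big(W\cap\{K\ge A^{-L},\ b\cdot y>\lambda_*+\eta\}\big)\le CA^{-\lambda_*-\eta}(\log A)^d.$$

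Hence $\mathbb P(\iota(t')\ne1)\to0$ uniformly for $t'\in\Theta$. With probability tending to one, $\Lambda_n$ thus attains the value $\lambda_*$ within the first window of $\Theta$. It keeps this value afterwards by monotonicity. The first window ends at time $o(A^{\tau_-})$, so we may take $\Lambda_n\equiv\lambda_*$ in (3). □

*Verification of Example 1.3.* The two coordinates evolve independently. Scale the first by $A^{1/2}$ in space and $A$ in time, and the second by $A^{1/4}$ in space and $A^{1/2}$ in time. This gives fixed one-dimensional diffusions with spectral gaps, whose stationary losses have laws $\Gamma_{1/2}$ and $\Gamma_{1/4}$. If $A^{-1}\ll T\ll A^{-1/2}$, only the first equilibrates, and the second rescaled coordinate stays near zero. If $T\gg A^{-1/2}$, the pair equilibrates. □

*Verification of Example 1.4.* One blow-up of the origin resolves $K$ and $R$. The exceptional hypersurface $\mathbb{RP}^{d-1}$ has $\lambda_E=d/4$, and the transform of the cone has $\lambda_E=1/2$. The exceptional hypersurface is covered by the embedded arcs

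$$[\cos\vartheta:\omega\sin\vartheta],\qquad-\pi/8<\vartheta<5\pi/8,$$

where $\omega$ ranges over the unit vectors of $\mathbb R^{d-1}$. Each closed arc meets the cone only at $\vartheta=\pi/4$, and does so transversally. A thin tubular neighborhood of it is an adapted cube centered at that point. Finitely many such cubes form an atlas with all $\lambda_\alpha=1/2$, and Theorem 1.2(a) applies.

For the Poincaré constant, take a smooth function of $A^{1/4}a$ that equals $\pm1$ when $\pm a\ge A^{-1/4}$. Its Dirichlet integral over $W$ is $O(A^{1/2-d/4})$. Each of the two regions where it is constant has $\mu$-measure at least $A^{-1/2-o(1)}$. □

*Verification of Example 1.5.* At every zero other than the origin, $Z$ is a manifold of codimension $m+1$ with nondegenerate normal Hessian. So $\lambda(w)=(m+1)/2$ there. These zeros accumulate at the origin, so $\lambda(0)\le(m+1)/2$.

On the ball of radius $A^{-1/4}$ we have $H\le C$ and $|\nabla H|\le CA^{1/4}$. Repeat the proof of Lemma 3.1 with this ball and the time $A^{-1/2}/\log A$. We may then assume $\|p_0\|_\infty\le A^{d/4+o(1)}$.

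Put $a_0=A^{-1/6-\varepsilon}$, with $\varepsilon>0$ small. For $a_0/2\le|a|\le a_0$,

$$\int e^{-AK}\,\mathrm du\,\mathrm du'\le CA^{-p/4}(Aa_0^2)^{-m/2}.$$

Apply (14) to $\phi=1-\psi(2|a|/a_0)\chi_W$, where $\chi_W$ is a fixed bump function supported in $W$ and equal to one near the origin. The gradient of $\chi_W$ contributes less than any power of $A^{-1}$, since $\gamma/\log A\to\infty$. The probability that $|a|$ reaches $a_0$ by time $A^{\tau_+}$ is therefore at most

$$A^{\tau_++d/4-p/4-m/2+o(1)}a_0^{-m-1}=A^{\tau_+-(m-5)/12+(m+1)\varepsilon+o(1)}.$$

This tends to zero for small $\varepsilon$. Together with (15), it shows that with probability tending to one the whole path satisfies $|w|\le A^{-1/7}$ and

$$w\cdot\nabla q=4q-2A(|u|^2-a^3)a^3=4q+O\big(A^{-3\varepsilon}\sqrt{\log A}\big).$$

Use the fields $\zeta=h(q)w$, cut off outside $D\cap\{|w|\le A^{-1/7}\}$, with $h$ as in (20). By (13), the time averages of $\mathcal D\zeta$ tend to zero uniformly for $1\le T\le A^{\tau_+}$. Along the path,

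$$\mathcal D\zeta=d\,h+4q(h'-h)+o(1)(|h|+|h'|).$$

As in Proposition 4.1, the choice $h(q)=q$ bounds the second moments. The choices $h(q)=e^{-sq}$ show that every limiting Laplace transform $\ell$ solves $d\,\ell+4(1+s)\ell'=0$. Hence the limit is $\Gamma_{d/4}$. □
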